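# Accelerating Imitation Learning without Modeling the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning converges faster when the learner can predict its next per-round cost. For convex costs, predictive models improve the rate from $N^{-1/2}$ to $N^{-1}$ in $N$ rounds, provided that the model class contains the truth. We ask how much acceleration is possible when no model class is supplied and the learner sees only the per-round costs. For linear Gaussian and log-linear policies, we show that the dimension-free minimax rate is $\Theta(\min\{N^{-1/2},\,TN^{-3/2}\})$, where $T$ is the horizon. The upper bound holds for arbitrary dynamics and convex Lipschitz losses, with no smoothness constant. It rests on the fact that the policy's own randomness makes one fixed class of predictive models locally realizable in every environment. The lower bound matches it up to an absolute constant. For strongly convex costs, we find that the $1/N$ rate is optimal for order $\sqrt T$ rounds, after which convergence is exponential.

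## 1 INTRODUCTION

Online imitation learning (IL) alternates between running a policy and querying an expert on the states it visits. Ross et al. [22] reduced this process to online learning. Every round requires a new deployment, so the number of rounds $N$ is a basic measure of cost. For convex losses, the reduction gives the rate $O(N^{-1/2})$.

The resulting online problem is not adversarial, because all per-round costs come from one bivariate function [4]. Cheng, Yan, Theodorou, and Boots [5] exploited this in MoBIL, which learns a model that predicts the next gradient. Without noise, their best rate for convex costs is $O(N^{-1})$. It requires a model class that contains the truth and has a strongly convex training loss. Li and Zhang [12] obtain the same exponent for classification by an extragradient method. This is also the exponent of Mirror-Prox [15], which is optimal for Lipschitz variational inequalities (VIs) [18].

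In this work, we ask what remains when the model class is taken away. *How fast can a learner converge if it must build its predictions from the per-round costs alone?*

For the two standard families of stochastic policies, the answer is $N^{-3/2}$. The parameter of such a policy reaches the environment only through noisy actions. We show that the dependence of the gradient on the deployed policy is therefore described, locally, by a Hilbert–Schmidt operator acting on known features. The norm of this operator does not depend on the dimension or the dynamics, so it can be learned from few rounds. Our algorithm, Secant-IL, learns it by secant updates inside a level method. We then construct environments showing that the dependence on $N$, on the horizon, and on all other constants is optimal.

Our results concern rounds of interaction. Like the conceptual algorithm MoBIL-VI of [5], Secant-IL solves a VI in its model between rounds, and we do not claim a polynomial running time.

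## 2 PRELIMINARIES

### 2.1 Problem Setup

Consider a Markov decision process with horizon $T$ and unknown dynamics. Policies $\pi_x$ are indexed by $x$ in a compact convex set $\Pi\subseteq B(o,R)\subset\mathbb R^d$, where $B$ denotes a closed Euclidean ball. We write $\mathbb P_x$ and $\mathbb E_x$ for the law and expectation of the trajectory $\tau$ generated by $\pi_x$, and $J(\pi)$ for the average cost of a policy.

The loss $\ell(s,u)$ measures the discrepancy between $\pi_u$ and the expert $\pi^*$ in state $s$. Let $\ell_\tau(u)=\frac1T\sum_{t=0}^{T-1}\ell(s_t,u)$. The bivariate function is
$$F(x,u)=\mathbb E_x[\ell_\tau(u)].$$
As in [5], the loss is chosen so that $J(\pi_x)-J(\pi^*)\le C_{\pi^*}F(x,x)$ for a constant $C_{\pi^*}\geq 0$. We write $\nabla_2F$ for the gradient in $u$.

### 2.2 The Online Learning Protocol

In round $n$, the learner *runs* some $x_n\in\Pi$ and receives the function $f_n=F(x_n,\cdot)$. This is the feedback of MoBIL-VI with the model-training loss removed. Section 4.4 allows inexact costs.

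After $N$ rounds, the learner selects a probability vector $w$ and returns $\pi_{x_n}$ with probability $w_n$. Its weighted average regret is
$$\mathcal R(w)=\max_{u\in\Pi}\sum_{n=1}^Nw_n\big(f_n(x_n)-f_n(u)\big).$$
Let $\epsilon_\Pi$ be the supremum of $\min_{u\in\Pi}\sum_nw_nF(x_n,u)$ over all finite sequences in $\Pi$ and all weights. The definitions give the guarantee used in [5]:
$$\sum_nw_nJ(\pi_{x_n})\le J(\pi^*)+C_{\pi^*}\big(\epsilon_\Pi+\mathcal R(w)\big).$$

## 3 ACCELERATING IL WITH SECANT MODELS

The algorithm knows a gradient bound $G$ and a bound $\lambda$ on the policy's features, both specified in Section 4.1. Throughout, let
$$r=\frac1{10\lambda\sqrt T},\qquad \kappa=\lambda^2R^2T .$$

### 3.1 Performance and Weighted Regret

For a finite set $I$ of policies that have been run, define the concave function
$$\Gamma_I(u)=\min_{x\in I}\big(F(x,x)-F(x,u)\big),\qquad \Gamma_\emptyset=+\infty .$$
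We write $\Gamma$ when $I$ contains every policy run so far. By the minimax theorem,
$$\min_w\mathcal R(w)=\max_{u\in\Pi}\Gamma(u).\tag{1}$$
It therefore suffices to make the convex set $\{\Gamma\ge\epsilon\}$ empty and to choose the weights afterward. This viewpoint comes from level methods [11] and accuracy certificates [16].

### 3.2 Predictive Models

Fix a center $z$. For $x\in B(z,r)$, define the feature vector
$$\psi(x)=\bigoplus_{k\ge0}\Big(\frac{x-z}{2r}\Big)^{\otimes k}\in\mathcal H:=\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes k}.$$
Only the inner products $\langle\psi(x),\psi(y)\rangle=\big(1-\langle x-z,y-z\rangle/(4r^2)\big)^{-1}$ are needed in computations.

Given a policy $y$ that has just been run and a linear map $\hat W:\mathcal H\to\mathbb R^d$, we predict
$$\hat F(x,u)=F(y,u)+\big\langle\hat W(\psi(x)-\psi(y)),\,u\big\rangle.\tag{2}$$
When $\hat W=0$, this is the last-cost model of [5]. The second term is a learned correction for the change in the state distribution.

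### 3.3 Algorithm

**Algorithm 1** (Secant-IL with accuracy $\epsilon$). While $K=\{u\in\Pi:\Gamma(u)\ge\epsilon\}$ is nonempty, call Clear$(z)$, where $z$ is the point of $K$ nearest to $o$. Then return weights attaining (1).

**Procedure** Clear$(z)$. Run $z$, and set $I=\{z\}$ and $X=\Pi\cap B(z,r)$. While $\max_X\Gamma_I\ge\epsilon$, execute the following *phase*.

1. Let $v$ maximize $\Gamma_I$ over $X$. Set $\Delta=\Gamma_I(v)$, $\hat W=0$, and
$$C=\{u\in X:\Gamma_I(u)\ge\Delta/2\},\qquad\bar\rho=\max_{u\in C}\|u-v\|,\qquad\rho=\tfrac1{12}\big(\Delta r\bar\rho/G\big)^{1/3}.$$
2. Keeping $v,\Delta,\bar\rho,\rho$ fixed, repeat the following *step* until $C$ is empty.
   - Let $y$ be the point of $C$ nearest to $v$. Set $S=C\cap B(y,\rho)$ and run $y$.
   - Find $x\in S$ with $x\in\arg\min_{u\in S}\hat F(x,u)$, and run $x$.
   - Set $\delta=\psi(x)-\psi(y)$ and $e=\nabla_2F(x,v)-\nabla_2F(y,v)-\hat W\delta$.
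   - If $\|e\|\ge\Delta/(8\rho)$, call the step a *miss* and update $\hat W\leftarrow\hat W+e\,\delta^\top/\|\delta\|^2$.
   - Add $x$ and $y$ to $I$, and recompute $C$.

The update of $\hat W$ is Broyden's secant update [1], applied in feature space. The point $x$ exists because a continuous VI on a nonempty compact convex set has a solution [6], and $\hat F(x,\cdot)$ is convex. Also $\bar\rho>0$: since $\Gamma_I(z)\le0<\Delta$, the initial set $C$ contains a nontrivial piece of the segment from $v$ to $z$.

## 4 THEORETICAL ANALYSIS

All constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ in our theorems are absolute.

### 4.1 Assumptions

**Assumption 4.1** (Policies). The policy class has one of the following forms.

- *Gaussian:* $\pi_x(\cdot|s)=\mathcal N(m(s)+\Phi(s)x,\Sigma(s))$, with $\|\Sigma(s)^{-1/2}\Phi(s)\|_{\rm op}\le\lambda$.
- *Log-linear:* $\pi_x(a|s)\propto\pi_0(a|s)\exp\langle x,\phi(s,a)\rangle$, with $\|\phi(s,a)\|\le\lambda$.

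**Assumption 4.2** (Losses). Each $\ell(s,\cdot)$ is convex and continuously differentiable on $\Pi$, with $\|\nabla\ell(s,\cdot)\|\le G$. The function $F$ is finite.

Nothing is assumed about the dynamics, and the expert need not belong to the class. Assumption 4.1 has two consequences, proved in Appendix A. The first replaces the realizability assumption of [5].

**Lemma 4.1** (Realizability). *The map $\psi$ is $(1/r)$-Lipschitz on $B(z,r)$. For every measurable $\gamma(\tau)\in\mathbb R^d$ with $\|\gamma\|\le G$, there is a linear map $W:\mathcal H\to\mathbb R^d$ with Hilbert–Schmidt norm $\|W\|_{\rm HS}\le G$ such that $\mathbb E_x[\gamma]=W\psi(x)$ for all $x\in B(z,r)$.*

The second says that small nonnegative expectations change slowly. It replaces smoothness of the loss.

**Lemma 4.2** (Sensitivity). *Let $Z(\tau)\in[0,1]$ and $p(x)=\mathbb E_x[Z]$. For all $x,y,x'\in B(z,r)$,*
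$$|p(x)-p(y)|\le p(x')^{2/3}\,\|x-y\|/r .$$

### 4.2 Performance of Secant-IL

**Theorem 4.1.** *Suppose Assumptions 4.1 and 4.2 hold, $R\ge r$, and $0<\epsilon\le GR$. In every dimension, Secant-IL returns weights with $\mathcal R(w)<\epsilon$ after*
$$N=O\Big(\min\Big\{\Big(\frac{GR}\epsilon\Big)^2,\ \Big(\frac{\kappa GR}\epsilon\Big)^{2/3}\Big\}\Big)$$
*rounds. Equivalently, $N$ rounds suffice for regret $O\big(GR\min\{\kappa,N\}/N^{3/2}\big)$.*

The main work is to bound the length of a phase. Each step either removes a ball from $C$ or improves the model.

**Lemma 4.3.** *A phase uses at most $2+290Q$ rounds, where $Q=\big(G\bar\rho^2/(r\Delta)\big)^{2/3}$.*

We use a standard fact from the analysis of projection methods.

**Lemma 4.4.** *Let $C_1\supseteq\dots\supseteq C_k$ be nonempty compact convex subsets of $B(v,\bar\rho)$, and let $y_j$ be the point of $C_j$ nearest to $v$. If $C_{j+1}\cap B(y_j,\rho)=\emptyset$ for all $j<k$, then $k\le1+\bar\rho^2/\rho^2$.*

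*Proof.* Since $y_{j+1}\in C_j$, the projection inequality gives $\|y_{j+1}-v\|^2\ge\|y_j-v\|^2+\|y_{j+1}-y_j\|^2$. Sum over $j$. ∎

*Proof of Lemma 4.3.* Apply Lemma 4.1 to $\gamma=\nabla\ell_\tau(v)$, so that $\nabla_2F(x,v)=W\psi(x)$. Then
$$F(x,u)=F(x,v)+\langle W\psi(x),u-v\rangle+b(x,u),\tag{3}$$
where
$$b(x,u)=\mathbb E_x\big[\ell_\tau(u)-\ell_\tau(v)-\langle\nabla\ell_\tau(v),u-v\rangle\big].$$
For $u\in C$, the integrand lies in $[0,2G\bar\rho]$.

We first show that $b$ barely depends on the deployed policy. Take $I$ and $C$ as they are at the start of the phase, and fix $u\in C$. The directional derivative of $\Gamma_I$ at $v$ toward $u$ is nonpositive. Hence some $x'\in I$ satisfies both
$$F(x',x')-F(x',v)=\Delta\qquad\text{and}\qquad\langle\nabla_2F(x',v),u-v\rangle\ge0 .$$
Because $F(x',x')-F(x',u)\ge\Delta/2$, it follows that
$$b(x',u)\le F(x',u)-F(x',v)\le\Delta/2 .\tag{4}$$
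Now let $x,y$ be the two policies of any step. By Lemma 4.2 and $\bar\rho\le2r$,
$$|b(x,u)-b(y,u)|\le2G\bar\rho\Big(\frac\Delta{4G\bar\rho}\Big)^{2/3}\frac\rho r=\frac\Delta6\Big(\frac{\bar\rho}{4r}\Big)^{2/3}\le0.105\,\Delta<\frac\Delta9 .\tag{5}$$

Next, note that $e=(W-\hat W)\delta$. For $u\in S$, equations (2) and (3) give
$$F(x,x)-F(x,u)=\big[\hat F(x,x)-\hat F(x,u)\big]+\langle e,x-u\rangle+\big[b(x,x)-b(y,x)\big]-\big[b(x,u)-b(y,u)\big].$$
The first bracket is nonpositive by the choice of $x$. Both $x$ and $u$ lie in $C$, so (5) yields
$$F(x,x)-F(x,u)\le2\rho\|e\|+2\Delta/9 .\tag{6}$$

If the step is not a miss, the right side is less than $\Delta/2$, and all of $S$ leaves $C$. By Lemma 4.4, there are at most $1+\bar\rho^2/\rho^2=1+144Q$ such steps.

In a miss, $W-\hat W$ is composed with the orthogonal projection onto $\delta^\perp$. Since $\|\delta\|\le\rho/r$, its squared Hilbert–Schmidt norm falls by
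$$\frac{\|e\|^2}{\|\delta\|^2}\ge\frac{\Delta^2r^2}{64\rho^4}.$$
That squared norm is initially at most $G^2$. Hence there are at most $64G^2\rho^4/(\Delta r)^2=64Q/12^4\le Q$ misses. Each step uses two rounds. ∎

*Proof of Theorem 4.1.* Running $z$ ensures $\Gamma(u)\le\Gamma_I(u)\le G\|u-z\|$. In particular, $\Delta\le Gr$ in every phase.

Suppose $\epsilon>Gr$. Then each call to Clear uses one round and removes $B(z,\epsilon/(2G))$ from $K$. Lemma 4.4 gives $N\le1+4(GR/\epsilon)^2$.

Suppose $\epsilon\le Gr$. By Lemma 4.3, a phase uses $O((Gr/\Delta)^{2/3})$ rounds. Each phase at least halves $\max_X\Gamma_I$, and each has $\Delta\ge\epsilon$. Summing a geometric series, a call uses $O((Gr/\epsilon)^{2/3})$ rounds. The call removes $B(z,r)$ from $K$, so there are at most $2R^2/r^2$ calls. The total is of order
$$(R/r)^2(Gr/\epsilon)^{2/3}=(100\kappa GR/\epsilon)^{2/3}.$$

The ratio of $(GR/\epsilon)^2$ to this expression is $(Gr/\epsilon)^{4/3}$. In each case we have therefore proved the smaller of the two bounds. Equation (1) completes the proof. ∎

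### 4.3 A Matching Lower Bound

**Theorem 4.2.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $T\ge4$, $\kappa\ge300$, $d\ge4N$, and $\Pi=B(0,R)$. For every deterministic learner, some instance with Gaussian policies satisfies Assumptions 4.1 and 4.2 and*
$$\min_{n\le N}F(x_n,x_n)-\epsilon_\Pi\ \ge\ c\,GR\,\frac{\min\{\kappa,N\}}{N^{3/2}} .$$
*In particular, $\mathcal R(w)$ is at least this large for every $w$.*

The bound thus applies to the imitation loss of the best policy run, as well as to the regret. It covers a separate output policy if that policy is counted as one more round.

*Proof sketch* (Appendix B gives the full proof). The environment hides about $\min\{\kappa,N\}$ chains of orthogonal directions, placed one after another. Each round reveals at most one direction. During an episode, the environment averages the learner's actions to obtain a noisy copy of $x$. From this copy it selects, with constant probability, an unfinished chain whose predecessor has been traversed. It then spends the whole gradient budget $G$ on that chain. A cumulative-sum rule makes the selection without losing a logarithmic factor.

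### 4.4 Strongly Convex and Inexact Costs

**Corollary 4.1.** *In addition to Assumptions 4.1 and 4.2, suppose each $F(x,\cdot)$ is $\mu$-strongly convex, and let $\theta=G\lambda\sqrt T/\mu\ge1$. Then regret $\epsilon\le G^2/(2\mu)$ is attainable in*
$$O\Big(\min\Big\{\frac{G^2}{\mu\epsilon},\ \theta+\theta^{2/3}\ln\frac{G^2}{\mu\epsilon}\Big\}\Big)$$
*rounds. Conversely, let $T\ge4$, $d\ge4N$, and $N\le c\theta/35$. For every deterministic learner, some such instance has $\min_{n\le N}F(x_n,x_n)-\epsilon_\Pi\ge c^2G^2/(8\mu N)$.*

Hence the worst-case number of rounds is $\Theta(\min\{G^2/(\mu\epsilon),\theta\})$ whenever $\ln(G^2/(\mu\epsilon))\le\theta^{1/3}$.

The convex rate does not rely on exact feedback. Once any error is allowed in the feedback, the lower bound also covers randomized learners. Call the feedback *$\zeta$-accurate* if the learner receives a convex, continuously differentiable $\tilde f_n$ with $\|\nabla\tilde f_n-\nabla f_n\|\le\zeta$ on $\Pi$.

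**Proposition 4.1.**

*(a) If $\zeta\le\epsilon/(100R)$, Theorem 4.1 holds under $\zeta$-accurate feedback, with $\mathcal R(w)\le1.02\,\epsilon$.*

*(b) Fix $\zeta>0$ and the parameters of Theorem 4.2, and let $d$ be large enough. For every randomized learner, there are an instance and $\zeta$-accurate feedback such that the bound of Theorem 4.2, with $c/2$ in place of $c$, holds with probability at least $0.9$.*

Both results are proved in Appendix C.

### 4.5 Comparison

**Table 1: Rates for convex costs without noise** ($G=R=\lambda=1$).

| Method | Additional requirement | Regret | Rounds for regret $1/T$ |
|---|---|---|---|
| No-regret reduction [22] | none | $N^{-1/2}$ | $T^2$ |
| MoBIL [5] | realizable model with a strongly convex loss | $N^{-1}$ | depends on the model |
| Mirror-Prox [15] | smooth losses | $\sqrt T\,N^{-1}$ | $T^{3/2}$ |
| Secant-IL | none | $\min\{N^{-1/2},TN^{-3/2}\}$ | $T^{4/3}$ |
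| Lower bound | | $\min\{N^{-1/2},TN^{-3/2}\}$ | $T^{4/3}$ |

Table 1 compares the methods under Assumptions 4.1 and 4.2. The first two also apply to deterministic policies, which our analysis does not cover. The Mirror-Prox entry is its usual bound $LR^2/N$, with $L=O(\sqrt T)$ supplied by Lemma 4.1 and a constant smoothness parameter. Regret $1/T$ corresponds to a constant excess loss over a whole episode.

The closest algorithmic work is that of Jiang and Mokhtari [10]. They learn a Jacobian online and obtain $O(\min\{N^{-1},\sqrt d\,N^{-5/4}\})$ for smooth monotone equations. Measuring the error of a secant model in Frobenius norm goes back to [2]. With exact Jacobians, Monteiro and Svaiter [14] obtain $N^{-3/2}$ for monotone problems, a rate that has since been improved in that setting [25]. Our learner receives no derivatives with respect to the deployed policy, and the field $x\mapsto\nabla_2F(x,x)$ need be neither monotone nor Lipschitz.

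A mixture with small $\mathcal R(w)$ is a performatively stable mixture in the sense of Farina and Perdomo [7]. They find one in $\tilde O(d\log(1/\epsilon))$ deployments by cutting planes [8]. This is preferable in low dimension, and it shows that Theorem 4.2 needs a condition on $d$. Deep cuts with weights chosen afterward are also used for monotone VIs in [13].

Several of our tools are classical. They include the reproducing kernel of likelihood ratios [19], the dimension-free Harnack argument [23] behind Lemma 4.2, and resisting oracles with hidden chains [3, 17, 24]. Our contributions are the realizability statement for arbitrary dynamics, the use of level sets in place of smoothness, and the construction that matches the horizon dependence.

## 5 CONCLUSION

For Gaussian and log-linear policies, accurate predictive models can be learned from the per-round costs alone. With convex losses, the dimension-free minimax rate is $GR\min\{\kappa,N\}/N^{3/2}$. No acceleration is possible during the first $\kappa$ rounds, and afterward the regret decays as $N^{-3/2}$.

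The lower bound does not cover learners that also inspect states and transitions. We have not determined the number of rollouts needed per round, nor whether the optimal rate is attainable in polynomial time.

## References

[1] C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 1965.

[2] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 1973.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] C.-A. Cheng and B. Boots. Convergence of value aggregation for imitation learning. *AISTATS*, 2018.

[5] C.-A. Cheng, X. Yan, E. A. Theodorou, and B. Boots. Accelerating imitation learning with predictive models. *AISTATS*, 2019. arXiv:1806.04642.

[6] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

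[7] G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[8] G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

[9] D. V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 1970.

[10] R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.

[11] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.

[12] Y. Li and C. Zhang. On efficient online imitation learning via classification. *NeurIPS*, 2022. arXiv:2209.12868.

[13] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

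[14] R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, 2012.

[15] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.

[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[19] E. Parzen. Statistical inference on time series by Hilbert space methods, I. Technical report, Stanford University, 1959.

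[20] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[21] S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

[22] S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[23] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.

[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[25] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.

## A Missing Proofs

The law of a trajectory is a product of policy and transition factors [20]. The transition factors cancel in likelihood ratios, so
$$\frac{d\mathbb P_x}{d\mathbb P_z}(\tau)=\prod_{t<T}\frac{\pi_x(a_t|s_t)}{\pi_z(a_t|s_t)} .$$

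### A.1 Proof of Lemma 4.1

For $\|h\|,\|h'\|\le r$, telescoping gives $\|h^{\otimes k}-h'^{\otimes k}\|\le kr^{k-1}\|h-h'\|$. Since $\sum_kk^24^{-k}=20/27<1$, the map $\psi$ is $(1/r)$-Lipschitz.

**One time step.** Fix finitely many points $x_i=z+h_i\in B(z,r)$ and a state $s$. Let $L_i(a)=\pi_{x_i}(a|s)/\pi_z(a|s)$. We claim that, in the positive semidefinite order,
$$\big(\mathbb E_{a\sim\pi_z(\cdot|s)}[L_iL_j]\big)_{ij}\preceq\big((1-25\lambda^2\langle h_i,h_j\rangle)^{-1}\big)_{ij}.\tag{7}$$
For real coefficients $c_i$, put $U_k=\sum_ic_ih_i^{\otimes k}$. The claim is that
$$\mathbb E\Big(\sum_ic_iL_i\Big)^2\le\sum_{k\ge0}(25\lambda^2)^k\|U_k\|^2 .$$

In the Gaussian case, let $A=\Sigma^{-1/2}\Phi$. Then $\mathbb E[L_iL_j]=\exp\langle Ah_i,Ah_j\rangle$, so the left side equals $\sum_k\|A^{\otimes k}U_k\|^2/k!$. This is at most $\sum_k\lambda^{2k}\|U_k\|^2$.

In the log-linear case,
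$$\frac1{L_i(a)}=\mathbb E_{a'\sim\pi_z(\cdot|s)}\,e^{\langle h_i,\phi(s,a')-\phi(s,a)\rangle}=1+\sum_{k\ge1}\langle A_k(a),h_i^{\otimes k}\rangle,\qquad\|A_k(a)\|\le\frac{(2\lambda)^k}{k!}.$$
Define tensors $E_0=1$ and $E_k=-\sum_{j=1}^kA_j\otimes E_{k-j}$. Since $e^{2/3}-1<1$, induction gives $\|E_k\|\le(3\lambda)^k$. The series $\sum_k\langle E_k,h_i^{\otimes k}\rangle$ converges absolutely because $3\lambda r<1$. Its Cauchy product with the preceding series is $1$, so it equals $L_i$.

Thus $\sum_ic_iL_i=U_0+\sum_{k\ge1}\langle E_k,U_k\rangle$, and this variable has mean $U_0$. By Cauchy–Schwarz with weights $2^{-k}$, its second moment is at most
$$U_0^2+\Big(\sum_{k\ge1}(3\lambda)^k\|U_k\|\Big)^2\le U_0^2+\sum_{k\ge1}(18\lambda^2)^k\|U_k\|^2 .$$
This proves (7).

**Whole trajectories.** Let $\Lambda_x=d\mathbb P_x/d\mathbb P_z$. Entrywise multiplication by a positive semidefinite matrix preserves the semidefinite order. Condition on the history before the last action, apply (7), and repeat backward in time. This gives
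$$\big(\mathbb E_z[\Lambda_{x_i}\Lambda_{x_j}]\big)_{ij}\preceq\big((1-25\lambda^2\langle h_i,h_j\rangle)^{-T}\big)_{ij}\preceq\big(\langle\psi(x_i),\psi(x_j)\rangle\big)_{ij}.$$
The last inequality follows by comparing power series, using $\binom{T+k-1}k\le T^k$ and $25\lambda^2T=1/(4r^2)$.

Consequently, $\psi(x)\mapsto\Lambda_x$ extends to a linear contraction $\mathcal A:\mathcal H\to L^2(\mathbb P_z)$, taken to be zero on the orthogonal complement of the features. Define $W\eta=\mathbb E_z[\gamma\cdot\mathcal A\eta]$ for $\eta\in\mathcal H$. Then $W\psi(x)=\mathbb E_x[\gamma]$, and
$$\|W\|_{\rm HS}^2=\sum_{i=1}^d\|\mathcal A^*\gamma_i\|^2\le\sum_{i=1}^d\mathbb E_z[\gamma_i^2]\le G^2 .\qquad∎$$

### A.2 Proof of Lemma 4.2

All the laws $\mathbb P_x$ are mutually absolutely continuous, so we may assume that $p$ is positive everywhere.

In each state, both policy classes are exponential families in $x$. Their log-partition function $A_s$ satisfies $\nabla^2A_s\preceq\lambda^2I$. For $q>1$ and $h=x-y$, convexity of $\frac{\lambda^2}2\|\cdot\|^2-A_s$ gives
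$$\ln\mathbb E_{\pi_y}(\pi_x/\pi_y)^q=A_s(y+qh)-qA_s(y+h)+(q-1)A_s(y)\le\tfrac12q(q-1)\lambda^2\|h\|^2 .$$
Let $\eta=\lambda\sqrt{T/2}\,\|h\|$, and suppose $h\ne0$. Iterated conditioning gives $\mathbb E_y(d\mathbb P_x/d\mathbb P_y)^q\le e^{q(q-1)\eta^2}$. By Hölder's inequality and $Z\in[0,1]$,
$$p(x)\le e^{(q-1)\eta^2}p(y)^{1-1/q}.$$

Put $H=\sqrt{\ln(1/p)}$. If $H(y)>\eta$, the choice $q=H(y)/\eta$ yields $H(x)\ge H(y)-\eta$. Otherwise this inequality is trivial. By symmetry, $H$ is $1/(10r)$-Lipschitz.

Every $t$ between $H(x)$ and $H(y)$ therefore satisfies $H(x')\le t+\frac15$, and hence $\frac23H(x')^2\le\frac34t^2+\frac14$. It follows that
$$2te^{-t^2}\le2te^{-t^2/4}e^{1/4}\,p(x')^{2/3}\le3\,p(x')^{2/3}.$$
The mean value theorem for $t\mapsto e^{-t^2}$ completes the proof. ∎

## B Proof of the Lower Bound

### B.1 A Single Chain

Let $Z$ be standard normal, and define
$$\alpha(t)=\mathbb E\,{\rm sgn}(t+Z),\qquad\omega(t)=\mathbb E\,\frac{{\rm sgn}(t+Z)}{1+|t+Z|},\qquad\Omega(t)=t\,\omega(t).$$
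The function $\alpha$ is smooth, odd, and increasing, with $\alpha(t)\ge2t/3$ on $[0,\frac12]$. The function $\omega$ is odd. Writing $\varphi$ for the normal density,
$$\omega(t)=\int_0^\infty\frac{\varphi(y-t)(1-e^{-2yt})}{1+y}\,dy .$$
This gives $\Omega\ge0$. From $|t|\le|t+Z|+|Z|$ we get $\Omega\le1+\mathbb E|Z|\le2$. For $t\ge1$, restricting the integral to $[t,t+1]$ gives $\Omega(t)\ge0.29\,t/(t+2)\ge1/11$.

Fix $m\ge1$, and let $\beta=m^{-1/2}$ and $\bar\xi=(\beta,\dots,\beta,6)\in\mathbb R^{m+1}$. Define $\mathbf h:\mathbb R^{m+1}\to\mathbb R^{m+1}$ by
$$\mathbf h_i(y)=\beta({\rm sgn}\,y_i-{\rm sgn}\,y_{i-1})\quad(i\le m),\qquad\mathbf h_{m+1}(y)=-\frac{\beta^2}4\,{\rm sgn}(y_m)\,\frac{{\rm sgn}(6-y_{m+1})}{1+|6-y_{m+1}|},$$
where ${\rm sgn}\,y_0$ stands for the constant $\alpha(\beta)$. Then $\|\mathbf h\|\le3$.

Let $h(\xi)$ be the mean of $\mathbf h$ under $\mathcal N(\xi,I)$. With $\xi_0=\beta$,
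$$h_i(\xi)=\beta\big(\alpha(\xi_i)-\alpha(\xi_{i-1})\big),\qquad h_{m+1}(\xi)=-\tfrac{\beta^2}4\,\alpha(\xi_m)\,\omega(6-\xi_{m+1}).\tag{8}$$

**Lemma B.1.** *For every $\xi$, $\ \langle h(\xi),\xi-\bar\xi\rangle\ge\beta^3\,\Omega(6-\xi_{m+1})/12$.*

*Proof.* Let $\Psi(t)=\int_\beta^t(y-\beta)\alpha'(y)\,dy\ge0$. For $i\le m$,
$$\big(\alpha(\xi_i)-\alpha(\xi_{i-1})\big)(\xi_i-\beta)-\big(\Psi(\xi_i)-\Psi(\xi_{i-1})\big)=\int_{\xi_{i-1}}^{\xi_i}(\xi_i-y)\alpha'(y)\,dy\ge0 .$$
Put $\eta=\beta\,\Omega(6-\xi_{m+1})/4\in[0,\beta/2]$. Summing over $i$ shows that the inner product is at least $\beta\big(\Psi(\xi_m)+\eta\,\alpha(\xi_m)\big)$.

The function $\Psi+\eta\alpha$ has derivative $(t-\beta+\eta)\alpha'(t)$, so it is minimized at $t=\beta-\eta$. Its minimum is at least $\eta\,\alpha(\beta/2)\ge\eta\beta/3$. ∎

### B.2 Selecting a Chain

We use the cumulative-sum estimator of a change point [9]. We need a guarantee for arbitrary means.

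**Lemma B.2.** *Let $Z_k\sim\mathcal N(\mu_k,1)$ be independent for $1\le k<M$. Let $S_j=\sum_{k<j}Z_k$, and let $\hat\jmath$ be the almost surely unique maximizer of $S_j$ over $1\le j\le M$. Then each of the events*
$$\{\hat\jmath<M,\ \mu_{\hat\jmath}\ge2\},\qquad\{\hat\jmath>1,\ \mu_{\hat\jmath-1}\le-2\}$$
*has probability less than $1/6$.*

*Proof.* For $j<M$, let $A_j=\{S_j\ge S_i\text{ for all }i\le j\}$ and $D_j=\max_{l>j}S_l-S_{j+1}\ge0$. Then $A_j$, $Z_j$, and $D_j$ are independent. If $\mu_j\ge2$, the Gaussian tail bound and $\mathbb P(Z_j\ge2)\ge\frac12$ give
$$\mathbb P(\hat\jmath=j)=\mathbb P(A_j,\,Z_j\le-D_j)\le\tfrac12e^{-2}\,\mathbb E\big[1_{A_j}e^{-2D_j}\big]\le e^{-2}\,\mathbb E\big[1_{A_j}1_{\{Z_j\ge2\}}e^{-2D_j}\big].$$

For a fixed outcome, let $j_1<\dots<j_L$ be the indices at which $A_j$ holds and $Z_j\ge2$. Then $S_{j_{i+1}+1}\ge S_{j_{i+1}}+2\ge S_{j_i+1}+2$, so $D_{j_i}\ge2(L-i)$. Summing the displayed bound over $j$ shows that the first event has probability at most $e^{-2}/(1-e^{-4})<1/6$.

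For the second event, apply this result to the sequence $-Z_{M-1},\dots,-Z_1$, whose maximizing index is $M+1-\hat\jmath$. ∎

**Lemma B.3.** *Let $M,m\ge1$ and $\bar n=M(m+1)$. There are a point $\xi^\circ\in\mathbb R^{\bar n}$ with $\|\xi^\circ\|^2=37M$ and a measurable map $\mathbf g:\mathbb R^{\bar n}\times\mathbb R^{\bar n}\to B(0,3)\subset\mathbb R^{\bar n}$ with the following properties. Let $g(\xi)=\mathbb E\,\mathbf g(Y,Y')$, where $Y,Y'\sim\mathcal N(\xi,I)$ are independent.*

*(i) If $\xi_i=0$ for all $i\ge k$, then $g_i(\xi)=0$ for all $i>k$.*

*(ii) If $\xi_{\bar n}=0$, then $\langle g(\xi),\xi-\xi^\circ\rangle\ge m^{-3/2}/1000$.*

*Proof.* Split the coordinates into $M$ consecutive blocks of length $m+1$. Write $\xi^{(j)}$ for block $j$ and $t_j(\xi)$ for its last coordinate. Let every block of $\xi^\circ$ equal $\bar\xi$.

Compute $\hat\jmath$ from $Z_k=t_k(Y')-3$ as in Lemma B.2. Set $\chi_1=1$, and $\chi_j=1-\sqrt2\exp(-t_{j-1}(Y)^2/2)$ for $j>1$. Let $\mathbf g$ equal $\chi_{\hat\jmath}\,\mathbf h(Y^{(\hat\jmath)})$ on block $\hat\jmath$ and zero elsewhere. Since $|\chi_j|\le1$, we have $\|\mathbf g\|\le3$. By independence,
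$$g^{(j)}(\xi)=\mathbb P(\hat\jmath=j)\,q_j\,h(\xi^{(j)}),\qquad q_1=1,\quad q_j=1-e^{-t_{j-1}(\xi)^2/4}\quad(j>1).$$

For (i), fix $i>k$, so that $\xi_i=\xi_{i-1}=0$. If $i$ is the first coordinate of a block $j>1$, then $q_j=0$. Otherwise $g_i=0$ by (8).

For (ii), Lemma B.1 shows that every block contributes a nonnegative amount. By Lemma B.2 and $t_M(\xi)=0$, with probability at least $2/3$ we have $t_{\hat\jmath}(\xi)\le5$, and also either $\hat\jmath=1$ or $t_{\hat\jmath-1}(\xi)\ge1$. For such indices $j$, we have $\Omega(6-t_j(\xi))\ge1/11$ and $q_j\ge1-e^{-1/4}>1/5$. The total is at least $\frac23\cdot\frac15\cdot\frac1{11}\cdot\frac1{12}\,m^{-3/2}=m^{-3/2}/990$. ∎

### B.3 Proof of Theorem 4.2

Set
$$T_0=\lfloor T/4\rfloor,\qquad M=\min\{\lfloor\kappa/259\rfloor,N\},\qquad m=\lceil N/M\rceil,\qquad\sigma=R/\sqrt{37M}.$$
Then $N<\bar n\le3N$. Since $T_0\ge T/7$, we also have $\lambda^2\sigma^2T_0\ge1$. Let $V\in\mathbb R^{d\times\bar n}$ have orthonormal columns $v_i$, to be chosen below, and put $x^\circ=\sigma V\xi^\circ\in\Pi$.

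**The environment.** In every state, the learner's action is $a\sim\mathcal N(\lambda x,I)$. During the first $2T_0$ time steps, the state records the past actions and the loss is zero.

The environment then splits these actions into two groups of size $T_0$ and multiplies each group's average by $V^\top/(\lambda\sigma)$. It adds independent Gaussian noise to bring each covariance up to $I$. This produces independent $Y,Y'\sim\mathcal N(\xi,I)$, where $\xi=V^\top x/\sigma$.

It then enters an absorbing state labeled $\gamma=\frac G3V\mathbf g(Y,Y')$, with loss
$$\ell(\gamma,u)=2GR+\langle\gamma,u-x^\circ\rangle\ge0 .$$
Both assumptions hold.

This loss is an instance of the advantage loss of AggreVaTe [21]. To see this, append an action coordinate $a^0$, which is standard normal under every learner policy. Let the instantaneous cost be $a^0+2GR+\langle\gamma,a/\lambda-x^\circ\rangle$ in absorbing states and zero elsewhere. Let the expert play $a=0$ and choose $a^0$ to make the cost zero. The expert's value function then vanishes, and the expected advantage of $\pi_u$ is $\ell$.

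With $\nu=1-2T_0/T\ge\frac12$, the bivariate function is
$$F(x,u)=2\nu GR+\frac{\nu G}3\big\langle g(V^\top x/\sigma),\,V^\top u-\sigma\xi^\circ\big\rangle.\tag{9}$$
Since $F(x,x^\circ)=2\nu GR$ for every $x$, we have $\epsilon_\Pi\le2\nu GR$. If $\langle v_{\bar n},x\rangle=0$, Lemma B.3(ii) gives
$$F(x,x)-\epsilon_\Pi\ge\frac{\nu G\sigma}3\langle g(\xi),\xi-\xi^\circ\rangle\ge\frac{G\sigma}{6000\,m^{3/2}}\ge c\,GR\,\frac{\min\{\kappa,N\}}{N^{3/2}}.\tag{10}$$
The last step uses $m\le2N/M$ and $M\ge\min\{\kappa,N\}/518$.

**Choosing $V$.** When the learner runs $x_n$, choose a unit vector $v_n$ orthogonal to $x_1,\dots,x_n$ and to the earlier columns. After round $N$, complete $V$ with columns orthogonal to all the queries. This is possible because $d\ge N+\bar n$.

The coordinates of $V^\top x_n$ vanish from index $n$ onward. By Lemma B.3(i) and (9), the function $f_n$ therefore depends only on $v_1,\dots,v_n$. It can be returned in round $n$, and it agrees with the final instance. Every $x_n$ is orthogonal to $v_{\bar n}$, so (10) applies to all of them.

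Finally, $\mathcal R(w)\ge\sum_nw_nF(x_n,x_n)-\epsilon_\Pi$ by the definition of $\epsilon_\Pi$. ∎

## C Strongly Convex and Inexact Costs

### C.1 Proof of Corollary 4.1

Each $\Gamma_I$ is $\mu$-strongly concave. If $v$ maximizes it over a convex set, then on that set
$$\Gamma_I(u)\le\Gamma_I(v)-\tfrac\mu2\|u-v\|^2.\tag{11}$$
Let $\epsilon_k=2^{-k}G^2/\mu$ and $R_k=2\sqrt{\epsilon_k/\mu}$. After one arbitrary round, $\max_\Pi\Gamma\le G^2/(2\mu)<\epsilon_0$.

We proceed in stages and stop as soon as $\max_\Pi\Gamma<\epsilon$. Stage $k\ge1$ begins with $\max_\Pi\Gamma<\epsilon_{k-1}$. Let $v$ be a maximizer. By (11), $\Gamma$ is negative outside $B(v,R_k)$.

If $R_k\ge r$, apply Theorem 4.1 to $\Pi\cap B(v,R_k)$ with accuracy $\epsilon_k$. This ensures $\max_\Pi\Gamma<\epsilon_k$ and takes $O(\min\{2^k,\theta^{4/3}2^{-k/3}\})$ rounds. The sum over the stages executed is $O(\min\{G^2/(\mu\epsilon),\theta\})$.

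If $R_k<r$, finish with one call to Clear$(v)$ at accuracy $\epsilon$. In each phase, (11) gives $\bar\rho^2\le\Delta/\mu$, so Lemma 4.3 bounds the phase by $O(\theta^{2/3})$ rounds. There are no phases if $\epsilon>Gr$, and otherwise at most $1+\log_2(Gr/\epsilon)\le2Gr/\epsilon$. Since $Gr=G^2/(10\mu\theta)$, this call respects both terms of the claimed minimum.

For the converse, apply Theorem 4.2 with gradient bound $G/2$ and radius $R=cG/(2\mu\sqrt N)$. Then $\kappa=c^2\theta^2/(4N)\ge300N$. Add the known function $\frac\mu2\|u\|^2$ to every loss. This gives the learner no information and keeps the gradients bounded by $G$. It does not decrease $F(x,x)$, and it increases $\epsilon_\Pi$ by at most $\mu R^2/2$. The excess is therefore at least
$$\frac{cGR}{2\sqrt N}-\frac{\mu R^2}2=\frac{c^2G^2}{8\mu N}.\qquad∎$$

### C.2 Proof of Proposition 4.1

**(a)** Run Algorithm 1 with the received functions in place of the true ones, treating $I$ as a set of rounds. These functions are $1.01G$-Lipschitz. Hence each phase has $\Delta\le1.01Gr$, $\rho\le r/9$, and $\zeta r\le\Delta/100$.

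Keep $W$ and $b$ defined by the true $F$. Let $e_0=(W-\hat W)\delta$, so that the measured error satisfies $\|e-e_0\|\le2\zeta$. The proof of Lemma 4.3 changes in three places.

1. The argument for (4) bounds the remainder of a received function. Thus $b(x',u)\le\Delta/2+2\zeta\bar\rho\le0.54\Delta$. The bound in (5) grows by the factor $1.08^{2/3}$ and stays below $\Delta/9$.
2. For the received function, the right side of (6) gains $8\zeta\rho\le\Delta/100$. It is still below $\Delta/2$ unless the step is a miss.
3. In a miss, $\|e\|\ge\Delta/(8\rho)\ge8\zeta$, so $\|e-e_0\|\le\|e\|/4$ and $\delta\ne0$. The squared norm $\|W-\hat W\|^2_{\rm HS}$ falls by $(2\langle e_0,e\rangle-\|e\|^2)/\|\delta\|^2\ge\|e\|^2/(2\|\delta\|^2)$. There are at most $128Q/12^4\le Q$ misses.

The proof of Theorem 4.1 now applies, with the cases split at $\epsilon=1.01Gr$. The true regret exceeds the regret on the received functions by at most $2R\zeta\le0.02\,\epsilon$.

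**(b)** In Appendix B.3, draw $V$ uniformly among matrices with orthonormal columns. Consider a simulated run in which round $n$ is answered by (9), after setting the coordinates $i\ge n$ of the argument of $g$ to zero. By Lemma B.3(i), this answer depends on $V$ only through $v_1,\dots,v_n$.

Thus $x_n$ depends only on $v_1,\dots,v_{n-1}$ and the learner's randomness. It follows that
$$\mathbb E\langle v_i,x_n\rangle^2\le R^2/(d-\bar n)\qquad\text{for }i\ge n .$$
As $d\to\infty$, all discarded coordinates tend to zero in probability, uniformly over learners.

The map $g$ does not depend on $d$ and is uniformly continuous on $B(0,R/\sigma)$. Every truncated vector has last coordinate zero. So, for large $d$, with probability at least $0.9$ every simulated answer is $\zeta$-accurate and every $x_n$ satisfies (10) with $c/2$ in place of $c$.

Define the actual feedback to be the simulated answer when that answer is $\zeta$-accurate, and $f_n$ otherwise. On the event above, the actual and simulated runs coincide. Averaging over $V$ gives a fixed instance with the stated property. ∎
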